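# Higher order smoothed bootstrapping for densities with zeros and tails: the largest resample size and the need to copy

Claude

*Autonomous unpublished manuscript*

## Abstract

A higher order kernel estimate can be negative where the density is small, so it cannot be resampled directly. We determine what resampling from a fitted distribution can achieve when the density has no positive lower bound. Call a distribution fitted to $n$ observations valid at size $m$ if it consistently estimates the probability of every event determined by $m$ observations. Over a sufficiently large Hölder ball of smoothness $s>d/4$, consisting of densities supported in a fixed cube of $\mathbb R^d$, uniform validity is attainable if and only if $m=o(n^{(4s+d)/(4s+3d)})$. We also find the threshold under polynomial tail bounds. The optimal scheme uses the smoothness and tail exponents. It smooths to high order without negative weights and leaves some observations unsmoothed. In the compactly supported case, the usual kernel schemes with one deterministic bandwidth fall short by a power of $n$. In that case, once $m$ exceeds $n^{s/(s+d)}$ by a power of $n$, every valid scheme must for some densities return near copies of observations, at a rate that we determine up to logarithmic factors.

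keywords **smoothed bootstrap, higher order kernel, m out of n bootstrap, vanishing density, data copying.**

## 1 Introduction

The smoothed bootstrap draws new data from a density estimate. Higher order smoothing can make it more accurate [10], but the estimate then need not be a density. One remedy is to repair the negative part [11, 13]. Yi and Nishiyama [19] instead attach signed weights to the draws. Their weights give a bias estimate for a kernel estimator. As their Appendix A shows, however, the weights multiply its leading variance by at least $(\int|H|)^2$, where $H$ is the resampling kernel. This leaves a basic question. Can a genuine probability distribution exploit smoothness of any order and reproduce the whole law of an arbitrary statistic, and up to what resample size?

For the empirical distribution, the known general guarantee is $m=o(\sqrt n)$ [3, 16]. Subsampling reaches $m=o(n)$ [16], but it supplies no fitted distribution from which independent data can be drawn. Sample amplification [1] also asks for artificial samples that are close to real ones in total variation, without requiring independent draws from a fit. Related questions under privacy constraints are studied in [7, 17]. Birgé [4] showed that small values of a density slow down its estimation in Hellinger distance. We know of no earlier determination of the largest resample size for smoothness classes in which the density may vanish.

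A heuristic calculation shows why small values matter. Consider a region of unit volume where the density is about $\lambda$. Copying observations there produces visible ties unless $m^2\lambda/n\to0$. Smoothing with bandwidth $h$ produces visible bias unless $mh^{2s}/\lambda\to0$, and visible clustering unless $m^2/(n^2h^d)\to0$. At the least favourable level all three quantities are of order one, so $n\lambda h^d\asymp1$. The decisive region thus has a bounded number of observations per window, which is where a higher order kernel estimate is often negative.

For the Hölder classes of Assumption 1 below, our contributions are the following.

- We construct a nonnegative resampling scheme of arbitrary order that needs no condition on the zero set of the density (Theorem 2).
- We find the exact order of the largest valid resample size, with no logarithmic gap, for every smoothness, dimension and tail exponent (Theorem 3). For compact support and $s>d/4$, ordinary and truncated kernel schemes satisfying Assumption 2 do not reach it (Theorem 1).
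- For $s>d/4$ and a positive tail exponent, we show that copying is unavoidable, in the worst case, over an explicit range of resample sizes. We find its rate up to logarithmic factors (Theorem 4). This parallels Feldman's result [9] that long tails force memorization in classification.

Section 2 defines validity and examines kernel schemes. Section 3 gives the construction and the main theorems, and Section 4 concludes. The proofs are in the appendices.

## 2 Kernel density and smoothed bootstrap

### 2.1 Validity for all statistics

Points of $\mathbb R^d$ are measured in the maximum norm $|\cdot|$. Fix $s>0$ and $a\in[0,\infty]$.

**Assumption 1.** *The observations $X_1,\dots,X_n$ are independent with law $P_f$ and density $f\in\mathcal F$. The class $\mathcal F$ consists of all densities on $\mathbb R^d$ with two properties.*

*(i) The derivatives of order at most $\lceil s\rceil-1$ are bounded by $R$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $R$.*

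*(ii) $P_f(|X|>t)\le t^{-a}$ for all $t>1$.*

*The radius $R$ is fixed and exceeds a constant $R_0(s,d)$.*

Thus $a=\infty$ means support in $[-1,1]^d$, and $a=0$ imposes no tail condition.

A *scheme* is a probability distribution $\hat P$ computed from the observations and from independent randomness. Its error at resample size $m$ is

$$\Delta_m(\hat P)=\sup_{f\in\mathcal F}\ \sup_{A}\ \mathbb E_f\big|\hat P^m(A)-P_f^m(A)\big|,$$

where $A$ ranges over the Borel subsets of $(\mathbb R^d)^m$. The scheme is *valid at* $m=m_n$ if $\Delta_m(\hat P)\to0$.

The error is nondecreasing in $m$. By integration over level sets, it is unchanged if indicators are replaced by functions with values in $[0,1]$. Also,

$$\Delta_m(\hat P)^2\le\sup_{f\in\mathcal F}\mathrm{TV}\big(\mathbb E_f\hat P^{2m},P_f^{2m}\big).\tag{1}$$

To see this, put $\phi=1_A-P_f^m(A)$. The function $\phi\otimes\phi$ has oscillation at most one. Its integrals under the two measures in (1) are $\mathbb E_f(\hat P^m\phi)^2$ and $0$.

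For the empirical distribution, the right side of (1) is at most $2m^2/n$, a bound on the probability of a repeated index. That scheme is therefore valid at $m=o(\sqrt n)$.

**Remark 1.** *Validity covers every statistic of $m$ observations, including a higher order kernel estimator with a cross-validated bandwidth. It also implies that a test which knows $f$, and sees only $m$ points, cannot asymptotically tell resampled points from real ones.*

### 2.2 Smoothed bootstrap under a fixed kernel

**Assumption 2.** *The kernel $H$ is bounded, even and compactly supported, with $\int H=1$. The deterministic bandwidth satisfies $h\to0$ and $nh^d\to\infty$.*

Let $\hat f(x)=(nh^d)^{-1}\sum_iH((x-X_i)/h)$. The *kernel scheme* has density $\hat f_+/\int\hat f_+$. If $H\ge0$, it is the ordinary smoothed bootstrap. A higher order kernel has $\int|H|>1$, and the scheme then discards the negative part of the estimate.

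**Theorem 1.** *Let Assumptions 1 and 2 hold with $a=\infty$, and put $\bar s=\min(s,4)$. If the kernel scheme is valid at $m$, then*

$$m=\begin{cases}O\big(n^{s/(s+d)}\big)&\text{if }\int|H|>1,\\ O\big(n^{2\bar s/(2\bar s+d)}\big)&\text{if }H\ge0.\end{cases}$$

The proof is in Appendix B.1.

## 3 Main result

### 3.1 A nonnegative smoothed bootstrap of arbitrary order

The construction uses two lemmas, proved in Appendix A. The first confines a Poisson count to a narrow interval while keeping it unbiased to any prescribed order. It adapts the polynomial method for Bernoulli factories [12, 15].

**Lemma 1.** *Let $\kappa>0$ and let $q$ be a positive integer. There are constants $w_0\ge2$ and $c,C>0$ with the following property. For each $w\ge w_0$ there is a randomized function $\zeta_w$ on the nonnegative integers, with values in $[(1-\kappa)w,(1+\kappa)w]$. If $Y$ is Poisson with mean $\Lambda\in[w/2,2w]$, then $\zeta=\zeta_w(Y)$ satisfies*

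$$|\mathbb E\zeta-\Lambda|\le Cw|\Lambda/w-1|^q,\qquad \mathbb E\exp\{c(\zeta-\mathbb E\zeta)^2/w\}\le2.$$

The second lemma locates the places where smoothing should be abandoned. It is a version of Lewis's change of density [14], found by fixed point iteration as in [8]. Let $\mathcal V$ be the space of polynomials of degree at most $r=\lceil s\rceil$. For a positive function $W$ on a unit cube $I$, write $\|u\|_W^2=\int_Iu^2/W$.

**Lemma 2.** *Let $\tilde F\ge1$ be a bounded measurable function on $I$, and let $L\ge1$. There is a bounded function $W\ge\max(\tilde F,L)$ such that*

$$|u(x)|\le L^{-1/2}\|u\|_W\,W(x)\quad(u\in\mathcal V,\ x\in I),\qquad \int_{\{W>\tilde F\}}W\le L\dim\mathcal V.\tag{2}$$

The scheme has a tuning parameter $k\in[1,n]$. Up to constants, it bounds both the number of cells and the number of copied observations. Put

$$T=(n/k)^{1/a},\qquad h=Tk^{-1/d},\qquad \eta=\eta(k)=nh^{s+d},\tag{3}$$

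with $T=1$ if $a=\infty$.

**Assumption 3.** *We have $a>0$, $k=o(n)$, and $\eta\le n^{-c_0}$ for a constant $c_0>0$.*

**Preparation.** Measure lengths in units of $h$. Draw three independent Poisson numbers with mean $n/4$, and take disjoint subsamples of those sizes. Apart from the unlikely event that the sizes total more than $n$, this gives independent Poisson processes $N_1,N_2,N_3$ with intensity

$$F(x)=\tfrac n4h^df(hx).$$

Let $M=\lceil n^\nu\rceil$, where $\nu=\min\{c_0/(2s+2),\,1/(2s+2d)\}$. Let $\Omega$ be the union of the cubes in the grid of side $M$ that meet $[-2k^{1/d},2k^{1/d}]^d$. Call these cubes *blocks*, and divide each into unit *cells*.

Divide each cell $I$ into $J=(r+1)^d$ congruent cubes $I_1,\dots,I_J$. Let $\varphi_j$ be the polynomial of degree at most $r$ in each coordinate with $\int_{I_i}\varphi_j=1\{i=j\}$. In one dimension these exist because a polynomial with zero integral on $r+1$ disjoint intervals has $r+1$ roots. Tensor products give the general case. Note that $\sum_j\varphi_j=J$. We use Lemma 1 with

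$$\kappa=\big(4\max_j\sup_I|\varphi_j|\big)^{-1},\qquad q=\lceil6(1+s/d)/\nu\rceil.$$

**Step 1: classify the cells.** On a block $B$, let $\tilde u=\sum_le_l\int_Be_l\,dN_1$, where $(e_l)$ is an orthonormal basis of $\mathcal V$ in $L_2(B)$. Put $\tilde A=1+\sup_B|\tilde u|$. A cell in $B$ with centre $z$ is *flat* if

$$\tilde u(z)\ge\max\{Jw_0,\ \tilde AM^{-1/6}\}.$$

**Step 2: flat cells.** Put $w=\tilde u(z)/J$. Using independent randomizations, set

$$\hat F=\sum_{j=1}^J\zeta_w\big(N_2(I_j)\big)\varphi_j\quad\text{on }I.$$

**Step 3: other cells.** Use coordinates with origin at a corner of $I$. Let $\mathcal N$ consist of the polynomials in $\mathcal V$ that are at least one on $I$ and have integer coefficients in $[-n^2,n^2]$. Choose $\tilde F\in\mathcal N$ to maximize

$$\ell(G)=\int_I\log G\,dN_1-\int_IG.$$

Take $W$ from Lemma 2 with $L=L_0\log n$, where $L_0$ is a sufficiently large constant. Put $E_I=\{W>\tilde F\}$. With $(u_l)$ a basis of $\mathcal V$ that is orthonormal for $\|\cdot\|_W$, set

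$$\hat u=\sum_lu_l\int_I\frac{u_l}W\,dN_2,\qquad \hat F=\hat u_+\quad\text{on }I\setminus E_I.$$

**Step 4: copy elsewhere.** Let $E=\Omega^c\cup\bigcup_IE_I$ and

$$\hat\mu(dx)=1_{E^c}(x)\hat F(x)\,dx+1_E(x)N_3(dx).$$

The scheme $\hat P_k$ is $\hat\mu$, normalized and returned to the original units. If $\hat\mu=0$, or if the subsample sizes total more than $n$, use the empirical distribution.

**Theorem 2.** *Under Assumptions 1 and 3, $\hat P_k$ is valid at any $m\to\infty$ such that*

$$k\Big(\frac mn\Big)^2+k\eta^2\,\frac mn\to0.\tag{4}$$

*Moreover, with probability tending to one uniformly over $\mathcal F$, we have $\hat P_k\le4P_f+\hat Q$. Here $\hat Q$ is a measure carried by the observations, with mass at most $Ck/n$.*

**Remark 2.** *The first term in (4) accounts for ties and clustering, and the second for bias. Step 3 handles arbitrary zeros but can lose a factor $\log n$ in a cell. Step 2 avoids this loss, and the cells where it remains are rare.*

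### 3.2 Comparison with all resampling schemes

For $a>0$, put $\gamma=2d(s+d)/a$, so that $\gamma=0$ for compact support. Define

$$m_*=\begin{cases}n^{(4s+d+\gamma)/(4s+3d+2\gamma)}&\text{if }s>d/4\text{ and }a>0,\\ \sqrt n&\text{otherwise.}\end{cases}$$

In the first case the exponent lies strictly between $1/2$ and $1$.

**Theorem 3.** *Under Assumption 1, a scheme valid at $m$ exists if and only if $m=o(m_*)$. A single scheme is valid at all such $m$. If $m/m_*\to\infty$, then $\Delta_m(\hat P)\to1$ for every scheme.*

Smoothing therefore improves on the order $\sqrt n$ exactly when $s>d/4$ and $a>0$. Table 1 compares Theorems 1 and 3.

Table 1: Exponent of $n$ in the largest valid resample size, for $a=\infty$.

| $(d,s)$ | Truncated higher order kernel | Nonnegative kernel | Optimal scheme |
|---|---|---|---|
| $(1,2)$ | $\le2/3$ | $\le4/5$ | $9/11$ |
| $(1,4)$ | $\le4/5$ | $\le8/9$ | $17/19$ |
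| $(4,2)$ | $\le1/3$ | $\le1/2$ | $3/5$ |
| $(8,8)$ | $\le1/2$ | $\le1/2$ | $5/7$ |

### 3.3 The necessity of copying

We now show that Step 4 reflects a feature of the problem itself. Fix $b\ge4$ and define

$$\mathrm{Copy}_b(\hat P,f)=\sup_U\{\hat P(U)-bP_f(U)\}.$$

Here $U$ ranges over unions of closed balls, each centred at an observation and having $P_f$-mass at most $1/(bn)$. A fresh sample of size $n$ hits a given such ball with probability at most $1/b$. So $\mathrm{Copy}_b$ measures excess mass placed unusually close to the data. It is a variant of the definition in [2]. Put

$$m_0=n^{2s/(2s+2d+\gamma)},\qquad \rho_m=\big(m^d/n^{2s}\big)^{1/(2s+d+\gamma)}.$$

**Theorem 4.** *Let Assumption 1 hold with $s>d/4$ and $a>0$. Suppose that $m_0n^\varepsilon\le m=o(m_*)$ for some $\varepsilon>0$.*

*(i) There is $c>0$ such that, for every scheme valid at $m$, some sequence $f_n\in\mathcal F$ satisfies*

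$$\Pr\nolimits_{f_n}\{\mathrm{Copy}_b(\hat P,f_n)\ge c\rho_m/\log n\}\to1.$$

*(ii) For every $\omega_n\to\infty$, some scheme valid at $m$ satisfies*

$$\inf_{f\in\mathcal F}\Pr\nolimits_f\{\mathrm{Copy}_b(\hat P,f)\le\omega_n\rho_m\}\to1.$$

**Remark 3.** *In this range $m\rho_m\ge m/m_0\ge n^\varepsilon$. Under $f_n$, a valid resample therefore contains polynomially many near copies of observations, although it is indistinguishable from real data without access to those observations.*

## 4 Conclusions

Higher order smoothing is compatible with resampling from a genuine distribution, even when the density has arbitrary zeros. Over the classes of Assumption 1, validity for all statistics is attainable exactly for $m=o(m_*)$. In the range of Theorem 4, it requires near copies of part of the sample in the worst case.

These results are asymptotic and uniform over the class. A particular statistic or density may allow a larger resample. Our construction uses $s$ and $a$, and its constants have not been tuned for practice. Adaptation to these exponents, and the logarithmic gap in Theorem 4, are left open.

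## A Auxiliary lemmas

Throughout the appendices, $c$ and $C$ denote positive constants that do not depend on $n$ or $f$, and $n$ is sufficiently large. For vectors, $\|\cdot\|$ is the Euclidean norm.

### A.1 Proof of Lemma 1

Choose a continuous function $g$ on $[0,1]$ that equals $-\log t$ near $t=1/e$ and satisfies $|g-1|\le\kappa/4$. Let $g_1$ be its Taylor polynomial of degree $q-1$ at $1/e$. Then $(g-g_1)/(t-1/e)^q$ is continuous on $[0,1]$. Approximate it within $\kappa/4$ by a polynomial $g_2$, and put

$$\Phi(t)=g_1(t)+(t-1/e)^qg_2(t)=\sum_ic_it^i.$$

We have $|\Phi-1|\le\kappa/2$ on $[0,1]$, and $|\Phi(e^{-x})-x|\le C|x-1|^q$ for $x\in[1/2,2]$.

Let $l=\lfloor w\rfloor$, with $w_0$ so large that $l\ge\deg\Phi$. Throw $Y$ balls independently. A ball enters each of $l$ urns with probability $1/w$ and is otherwise discarded. The number $V$ of empty urns is binomial with parameters $l$ and $t=e^{-\Lambda/w}$. Writing $(\cdot)_i$ for falling factorials, define

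$$\zeta=w\sum_ic_i\frac{(V)_i}{(l)_i}.$$

Then $\mathbb E\zeta=w\Phi(t)$, which gives the bias bound.

Comparing sampling with and without replacement gives $|(V)_i/(l)_i-(V/l)^i|\le i^2/l$. Hence $|\zeta-w\Phi(V/l)|\le C$, which gives the stated range when $w_0$ is large. It also gives $|\zeta-\mathbb E\zeta|\le C|V-lt|+C$. Hoeffding's inequality now yields the exponential moment. ∎

### A.2 Proof of Lemma 2

For bounded $W\ge1$, put

$$\Gamma_W(x)=\sup_{u\in\mathcal V\setminus\{0\}}\frac{u(x)^2}{\|u\|_W^2}=\sum_lu_l(x)^2,$$

where $(u_l)$ is an orthonormal basis for $\|\cdot\|_W$. The map $W\mapsto\Gamma_W$ is increasing and homogeneous of degree one, and $\int_I\Gamma_W/W=\dim\mathcal V$.

Set $W_0=\tilde F$ and $W_{j+1}=\max\{\tilde F,(L\Gamma_{W_j})^{1/2}\}$. By induction, this sequence increases and is bounded by $\max\{\sup\tilde F,L\sup\Gamma_1\}$. Let $W$ be its limit. The Gram matrices of a fixed basis converge to a positive definite matrix, so

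$$W=\max\{\tilde F,(L\Gamma_W)^{1/2}\}.$$

This gives the first inequality in (2). On $\{W>\tilde F\}$ we have $W=L\Gamma_W/W$, and integration gives the second. Finally, taking $u=1$ shows that $\Gamma_W\ge\inf W$. Thus $\inf W\ge(L\inf W)^{1/2}$, so $W\ge L$. ∎

### A.3 What validity forces

The next lemma uses the quadratic statistic familiar from distribution testing; see [6].

**Lemma 3.** *For every $\beta\in(0,1)$ there is $\beta'>0$ with the following property. Let $P$ be a probability distribution and $A_1,\dots,A_K$ disjoint sets with $P(A_i)\le p$. Let $|g|\le1_{\cup A_i}$, $m\ge2$ and $mKp\ge1$. There are six functions $\phi_j:(\mathbb R^d)^m\to[0,1]$ such that every probability distribution $Q$ with*

$$\max_j|Q^m\phi_j-P^m\phi_j|\le\beta'\tag{5}$$

*satisfies*

$$|Qg-Pg|\le\beta\sqrt{\frac{Kp}m},\qquad D:=\sum_i\{Q(A_i)-P(A_i)\}^2\le\beta\Big(\frac{\sqrt K\,p}m+\frac1{m^2}\Big).\tag{6}$$

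We say that $Q$ *passes* if (5) holds. For fixed $\beta$, a valid scheme passes against $P=P_f$ with probability tending to one, uniformly over $\mathcal F$.

*Proof.* First consider a statistic $S$ with mean zero and variance at most $20$ under $P^m$. Suppose that under $Q^m$ it has mean $\mu$ and variance at most $20(1+|\mu|^{3/2})$. Let $S^{(t)}$ be $S$ clipped to $[-t,t]$. Use the two functions $1\{|S|\le10\}$ and $\frac12+S^{(t)}/(2t)$.

If (5) holds for these functions with $\beta'\le1/4$, then $Q^m(|S|\le10)\ge1/2$. By Chebyshev's inequality, either $|\mu|\le10$ or $(|\mu|-10)^2\le40(1+|\mu|^{3/2})$. So $|\mu|$ and $Q^mS^2$ are bounded by an absolute constant. Since $|S-S^{(t)}|\le S^2/t$, we get $|\mu|\le2t\beta'+C/t$. Choosing $t$ and then $\beta'$ makes this at most $\beta$.

We apply this to three statistics of a sample $Y_1,\dots,Y_m$. Put $A=\cup A_i$ and $\sigma_1=\sqrt{Kp/m}$, so that $\sigma_1\le Kp$.

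The first is $\{m^{-1}\sum_l1_A(Y_l)-P(A)\}/\sigma_1$. Its variance under $Q^m$ is at most $Q(A)/(Kp)\le1+|\mu|$. Passing therefore gives $Q(A)\le2Kp$.

The second is $\{m^{-1}\sum_lg(Y_l)-Pg\}/\sigma_1$. Its variance is now at most $2$, which gives the first part of (6).

For the third, let $G=(1_{A_i})_i$, $\mathbf p=PG$ and $\mathbf q=QG$. Put

$$U=\frac1{m(m-1)}\sum_{l\ne l'}\langle G(Y_l)-\mathbf p,\,G(Y_{l'})-\mathbf p\rangle.$$

Under $Q^m$ its mean is $D$. With $\Sigma=\mathrm{Cov}_Q(G)\preceq\mathrm{diag}(\mathbf q)$, its variance is

$$\frac4m(\mathbf q-\mathbf p)^\top\Sigma(\mathbf q-\mathbf p)+\frac{2\,\mathrm{tr}\,\Sigma^2}{m(m-1)}\le\frac{4(p+\sqrt D)D}m+\frac{8(D+Kp^2)}{m^2}.$$

With $\sigma_2=\sqrt Kp/m+m^{-2}$, this is at most $20\sigma_2^2\{1+(D/\sigma_2)^{3/2}\}$. Taking $S=U/\sigma_2$ gives the second part of (6). In all three cases the required bound under $P^m$ follows by setting $Q=P$. ∎

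## B Proof of Results

Fix a smooth density $g_0$ with compact support in $(-1,0)^d$. Fix also a smooth function $0\le\chi\le1$ with compact support in $(0,1)^d$, equal to one on $[1/4,3/4]^d$. The densities built from them below have Hölder norms bounded in terms of $s$ and $d$, and this determines $R_0$.

### B.1 Proof of Theorem 1

Theorem 3, whose proof does not use Theorem 1, gives $m=o(n)$. We argue along subsequences and may assume $m\to\infty$.

*The bandwidth is $O(m^{-1/s})$.* Put $l=m^{-1/s}$ and suppose that $h/l\to\infty$. Let $\vartheta\ge0$ be a smooth nonzero function of period one that vanishes on $[0,1/2]$. Take

$$f=(1-\pi)g_0+l^s\chi(x)\vartheta(x_1/l),$$

where $\pi\asymp1/m$ is the mass of the second term. The set $Z=\{x:x_1>0,\ x_1/l\bmod1\le1/2\}$ has probability zero.

Each observation from the second term contributes $(1/2+o(1))/n$ to $\int_Z\hat f$, uniformly in its position. This averaging over fine stripes is clear for step functions $H$ and extends by $L_1$ approximation. The other observations contribute nothing. Since $n\pi\to\infty$ and $\int\hat f_+\le\int|H|$, we get $\hat P(Z)\ge c/m$ with probability tending to one. The event that some point lies in $Z$ then contradicts validity.

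*The case $\int|H|>1$.* Suppose that $m/(nh^d)\to\infty$. Take $f=(1-\pi)g_0+\lambda\chi$, with $\lambda=(mnh^d)^{-1/2}$ and $\pi=\lambda\int\chi$. Then $m\pi\to\infty$ and $n\lambda h^d\to0$.

There are $n\pi(1+o_p(1))$ observations with $x_1>0$. The expected number of them whose kernel overlaps another is $O(n\pi\cdot n\lambda h^d)=o(n\pi)$. Each of the rest contributes $n^{-1}\int H_+$ to $\int_{x_1>0}\hat f_+$. Also $\int\hat f_+\to1$ in probability, because $\mathbb E\int|\hat f-f|\le C(nh^d)^{-1/2}+Ch$. Hence

$$\hat P(x_1>0)\ge\pi\Big(\int H_+-o_p(1)\Big),\qquad\text{where }\int H_+>1.$$

By Chebyshev's inequality, the number of points with $x_1>0$ separates $\hat P^m$ from $P_f^m$. So $m=O(nh^d)=O(nm^{-d/s})$, as claimed.

*The case $H\ge0$.* Take $f=\chi/\int\chi$. We have

$$\int x_1^2\,d\hat P=\int x_1^2f+h^2\int x_1^2H+O_p(n^{-1/2}).$$

Applying validity to the sample mean of $x_1^2$ gives $h^2=O(m^{-1/2})$. Thus $h=O(m^{-1/\bar s})$.

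Choose $K\asymp h^{-d}$ disjoint cubes $A_i$ of side $h$ in $[1/3,2/3]^d$. Each $\hat P(A_i)-P_f(A_i)$ has mean zero, variance of exact order $h^d/n$, and fourth moment $O(h^{2d}/n^2)$. So the quantity $D$ in (6) has $\mathbb ED\asymp1/n$ and $\mathbb ED^2=O(1/n^2)$. By the Paley–Zygmund inequality, $D\ge c/n$ with probability at least $c$.

Lemma 3 now gives $1/n=O(h^{d/2}/m+m^{-2})$. Since $nh^d\to\infty$, it follows that $m=O(nh^{d/2})=O(nm^{-d/(2\bar s)})$. ∎

### B.2 Proof of Theorem 2

We may treat $N_1,N_2,N_3$ as exact independent Poisson processes, since this changes the scheme with probability $o(1)$. We use two standard facts.

- *Bernstein's inequality.* If $|g|\le\beta$ and $\int g^2F\le v$, then $\Pr\{|\int g\,dN_i-\int gF|>t\}\le2\exp\{-t^2/(2v+2\beta t/3)\}$.
- *The Remez inequality* [5]. If $B$ is a cube and $u\in\mathcal V$ is nonzero, the set $\{x\in B:|u(x)|\le t\sup_B|u|\}$ has volume at most $4d\,t^{1/r}\,\mathrm{vol}(B)$.

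By (3) and Assumption 3, we have $h\le1$, $F\le Rn$, $\eta\ge n^{-s/d}$, $M\le k^{1/d}$ and $\eta M^{s+1}\to0$. There are at most $Ck$ cells, and $\int_{\Omega^c}F\le k$ by the tail bound. By Taylor's theorem, $F$ is uniformly within $C\eta$ of an element of $\mathcal V$ on each cell, and within $C\eta M^s$ on each block.

**The classification.** On a block $B$, put $A=1+\sup_BF$. Projection onto $\mathcal V$ in $L_2(B)$ is bounded in the supremum norm, with a bound independent of $M$. So $\sup_B|\mathbb E\tilde u-F|\le C\eta M^s$.

Expand $\tilde u$ in the uniformly bounded basis $M^{d/2}e_l$. Its coefficients are Poisson integrals with $\beta\le CM^{-d}$ and $v\le AM^{-d}$. Therefore, with probability at least $1-Ck\exp(-cM^{1/3})$,

$$\sup_B|\tilde u-F|\le AM^{-1/3}\quad\text{on every block}.\tag{7}$$

Assume (7). Then $A/2\le\tilde A\le2A$. Equivalence of norms on $\mathcal V$ gives $|\nabla\tilde u|\le C\tilde A/M$ on $B$. Hence $|F-\tilde u(z)|\le C\tilde AM^{-1/3}$ on the cell with centre $z$. In particular,

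$$|F/\tilde u(z)-1|\le CM^{-1/6}\quad\text{on every flat cell}.\tag{8}$$

If a block has $\tilde AM^{-1/6}\le Jw_0$, then $F\le C$ on its nonflat cells. In any other block, the nonflat cells satisfy $|\tilde u|\le CM^{-1/6}\sup_B|\tilde u|$; the lower bound on $\tilde u$ here comes from (7) and $F\ge0$. The Remez inequality gives

$$F\le C\text{ on all nonflat cells, with at most }CkM^{-1/(6r)}\text{ exceptions}.\tag{9}$$

**The weights.** We use the usual likelihood ratio argument for a sieve [18]. On any cell, $\mathcal N$ has at most $n^C$ elements. Rounding the coefficients of a Taylor polynomial and adding a constant gives $F_0\in\mathcal N$ with $F\le F_0\le F+C$. Thus $\ell(\tilde F)\ge\ell(F_0)\ge\ell(F)-C$. For $G\in\mathcal N$,

$$\mathbb E\exp\Big\{\frac{\ell(G)-\ell(F)}2\Big\}=\exp\Big\{-\frac12\int_I(\sqrt G-\sqrt F)^2\Big\}.$$

By Markov's inequality and a union bound, with probability at least $1-1/n$,

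$$\int_I\big(\sqrt{\tilde F}-\sqrt F\big)^2\le C_1\log n\quad\text{on every cell}.\tag{10}$$

Here $C_1$ does not depend on $L_0$. From now on, condition on an $N_1$ that satisfies (7) and (10).

On a nonflat cell, choose $u\in\mathcal V$ with $|F-u|\le C\eta\le1$, and put $t=L^{-1/2}\|u-\tilde F\|_W$. By (2), $|F-\tilde F|\le tW+1$, so $F+\tilde F\le(3+t)W$. Then (10) gives

$$Lt^2\le2\|F-\tilde F\|_W^2+2\le4(3+t)C_1\log n+2.$$

For large $L_0$ this forces $t\le1/16$. Since $W\ge L\ge16$, we obtain $|F-\tilde F|\le W/8$. Consequently

$$F\le\tfrac98W\ \text{ on }I,\qquad F\ge\tfrac78W\ \text{ on }I\setminus E_I.\tag{11}$$

Combining (2), (9) and (11),

$$\int_EF\le Ck+CkM^{-1/(6r)}\log n\le Ck.\tag{12}$$

**The smoothed part.** We claim that, after modifying $\hat F$ on an event of probability $o(1)$, the following holds on every cell. With $Z=(\hat F-F)/\sqrt F$ and norms in $L_2(I\setminus E)$,

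$$\tfrac12F\le\hat F\le\tfrac32F\ \text{ on }I\setminus E,\qquad\|\mathbb EZ\|\le C\eta,\qquad\mathbb Ee^{c\|Z\|^2}\le C.\tag{13}$$

The modification is made cell by cell, so different cells remain independent.

On a flat cell no modification is needed. The choice of $\kappa$ gives $|\hat F/(Jw)-1|\le1/4$, and (8) gives the first assertion. Put $\Lambda_j=\int_{I_j}F$. By Lemma 1 and (8),

$$|\mathbb E\zeta_w(N_2(I_j))-\Lambda_j|\le CnM^{-q/6}\le Cn^{-s/d}\le C\eta.$$

The map $F\mapsto\sum_j\Lambda_j\varphi_j$ reproduces $\mathcal V$, so $|\sum_j\Lambda_j\varphi_j-F|\le C\eta$. As $F\asymp w\ge2$, the second assertion follows. The third follows from the exponential moment in Lemma 1.

On a nonflat cell, $\bar u=\mathbb E\hat u$ is the orthogonal projection of $F$ onto $\mathcal V$ for $\|\cdot\|_W$. Thus $\|\bar u-F\|_W\le C\eta$ and $\|\bar u-u\|_W\le C\eta$. By (2), $|\bar u-F|\le W/8$.

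Write $\hat u-\bar u=\sum_l\xi_lu_l$. By (2) and (11), Bernstein's inequality applies to $\xi_l$ with $\beta=L^{-1/2}$ and $v=9/8$. It gives

$$\Pr(|\xi_l|>t)\le2e^{-t^2/3}\qquad(0\le t\le\sqrt L).\tag{14}$$

For large $L_0$, the event $\mathcal B=\{\|\xi\|\le\sqrt L/8\}$ therefore has $\Pr(\mathcal B^c)\le\eta^2n^{-2}$. Replace $\hat F$ by $\bar u+1_{\mathcal B}(\hat u-\bar u)$. By (2), this function is within $W/4$ of $F$. By (11), it satisfies the first assertion of (13), and so it agrees with the original $\hat F$ on $\mathcal B$.

Since $\mathbb E\xi=0$, we have $\|\mathbb E\xi1_{\mathcal B}\|\le C\Pr(\mathcal B^c)^{1/2}\le C\eta$. By (14), $\Pr(\|\xi\|1_{\mathcal B}>t)\le Ce^{-ct^2}$ for all $t$. Together with $\|g/\sqrt F\|\le C\|g\|_W$, which follows from (11), these give the other two assertions.

**Comparison of the samples.** Put $\epsilon=8m/n$, which tends to zero by (4). Given the modified $\hat\mu$, let $\Pi^*$ be a Poisson process with intensity $\epsilon\hat\mu$. Let $\Pi$ be Poisson with intensity $\epsilon F$. We compare their laws given $N_1$. For each process, the restrictions to $E$ and to the sets $I\setminus E$ are independent.

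On $I\setminus E$, the Poisson likelihood ratio formula shows that one plus the chi-squared divergence equals $\mathbb Ee^{\epsilon\langle Z,Z'\rangle}$, where $Z'$ is an independent copy of $Z$. By $e^x\le1+x+x^2e^{|x|}$ and (13),

$$\mathbb Ee^{\epsilon\langle Z,Z'\rangle}\le1+\epsilon\|\mathbb EZ\|^2+\epsilon^2\Big(\mathbb E\|Z\|^2e^{\epsilon\|Z\|^2/2}\Big)^2\le1+C(\epsilon\eta^2+\epsilon^2).$$

The divergence on all of $E^c$ is thus at most $\exp\{Ck(\epsilon\eta^2+\epsilon^2)\}-1$, which tends to zero by (4).

On $E$, each point of $N_3$ is repeated a Poisson number of times with mean $\epsilon$. The points that appear exactly once form a Poisson process with intensity $\epsilon e^{-\epsilon}F$. Complete it to $\Pi$ by adding an independent Poisson process. The expected number of added points and of locations appearing more than once is at most $2\epsilon^2\int_EF$. This tends to zero by (12) and (4). Hence the laws of $\Pi^*$ and $\Pi$ are at total variation distance $o(1)$.

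The process $\Pi$ has mean size $2m$, so both processes have at least $m$ points with probability tending to one. Select $m$ of them in random order. Given $\hat\mu$ and the size of $\Pi^*$, the points selected from $\Pi^*$ are independent draws from normalized $\hat\mu$. Undoing the modification and averaging over $N_1$ gives

$$\sup_f\mathrm{TV}(\mathbb E_f\hat P_k^m,P_f^m)\to0.$$

The same holds with $2m$ in place of $m$, so (1) gives validity.

Finally, (12) and (13) show that $\hat\mu$ has mass at least $\frac12(n/4-Ck)\ge3n/32$ with probability tending to one. On that event the smoothed part of $\hat P_k$ is at most $4P_f$. Since $k\to\infty$, (12) also gives $N_3(E)\le Ck$ with probability tending to one. This proves the last statement. ∎

### B.3 Proof of Theorem 3

**Sufficiency.** If $m_*=\sqrt n$, use the empirical distribution. Otherwise put $k_m=n\rho_m$. Direct substitution in (3) gives

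$$k\eta(k)^2\frac mn=\Big(\frac{k_m}k\Big)^{(2s+d+\gamma)/d},\qquad k_{m_*}=\frac{n^2}{m_*^2},\qquad k_{m_0}=\frac n{m_0}.\tag{15}$$

Take $k=k_{m_*}$. Then $\eta^2=m_*/n$, so Assumption 3 holds. The left side of (4) equals $(m/m_*)^2+m/m_*$. Theorem 2 and the monotonicity of $\Delta_m$ give validity at every $m=o(m_*)$.

**A family of densities.** Let $k\le n$ be the $d$th power of an integer, and define $T,h,\eta$ by (3). If $a=0$, use $T=k^{1/d}$. Divide $[T/4,3T/4]^d$ into $k$ cubes $I_j$ of side $h/2$.

Fix a smooth function $\psi$ with compact support in $(0,1)^d$, with $|\psi|\le1$ and $c_\psi=\int|\psi|>0$. Choose it odd about $x_1=1/2$ and nonnegative for $x_1>1/2$. Let $\psi_j$ be $\psi$ transported to $I_j$, and let $I_j^+,I_j^-$ be the corresponding halves of $I_j$.

For a constant $\alpha\in(0,1]$, a number $0<\delta\le\min(\eta,1)/2$, and $\theta\in\{-1,1\}^k$, put

$$f_\theta=(1-\pi)g_0+\lambda\chi(\cdot/T)+\lambda\delta\sum_j\theta_j\psi_j,\qquad\lambda=\frac\alpha{nh^d},\qquad\pi=\lambda T^d\int\chi.$$

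Since $\pi\le k/n$, this is a density. Its Hölder norm is bounded because $\lambda\le1$, $T\ge1$ and $\lambda\delta\le h^s$. It vanishes outside $[-T,T]^d$, and for $0<a<\infty$ its mass outside $[-1,1]^d$ is at most $k/n=T^{-a}$. Hence $f_\theta\in\mathcal F$. Write $P_\theta$ for its law. Each $I_j$ has mass $p=\alpha2^{-d}/n$.

Draw $\theta$ uniformly. Probabilities below refer jointly to $\theta$, the observations, and the randomness of the scheme. The likelihood factors over the cubes. So, given the observations and that randomness, the $\theta_j$ are independent with means

$$t_j=\tanh\Big(\sum_{X_i\in I_j}\operatorname{artanh}\{\delta\psi_j(X_i)\}\Big).$$

Let $n_j$ be the number of observations in $I_j$. Since $\mathbb En_j^2\le2$,

$$|t_j|\le2\delta n_j,\qquad\mathbb E\|t\|^2\le8k\delta^2.\tag{16}$$

Put $g_\theta=\sum_j\theta_j(1_{I_j^+}-1_{I_j^-})$ and $z_j=\hat P(I_j^+)-\hat P(I_j^-)$. Then $P_\theta g_\theta=c_\psi kp\delta$. By conditional independence,

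$$\hat Pg_\theta=\langle\theta,z\rangle=\langle t,z\rangle+\xi\|z\|,\qquad\text{where }\mathbb E\xi^2\le1.\tag{17}$$

We apply Lemma 3 to $P_\theta$, the function $g_\theta$, and the $2k$ half cubes, with $Q=\hat P$. The triangle inequality gives

$$\|z\|\le\sqrt{2D}+\sqrt k\,p\delta.\tag{18}$$

**Necessity.** Fix $\tau>0$ and use Lemma 3 at size $m_1=\lceil\tau m_*\rceil$. Constants may now depend on $\tau$, but not on $\beta$. Take $\alpha=1$, and let $k$ be the largest $d$th power not exceeding $n^2/m_*^2$.

In every case $\eta\ge ck^{-1/4}$. For $s>d/4$ and $a>0$, this follows from (15). For $s\le d/4$, it follows from $\eta\ge k^{-s/d}$. For $a=0$, we have $\eta=n$. We may therefore take $\delta\asymp k^{-1/4}$.

Now $m_1\asymp n/\sqrt k$ and $m_1kp\to\infty$. Moreover,

$$P_\theta g_\theta\asymp\sqrt{\frac{kp}{m_1}}\asymp\frac{k^{3/4}}n,\qquad\frac{\sqrt k\,p}{m_1}+\frac1{m_1^2}\asymp\frac k{n^2}.$$

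If $\beta$ is small and $\hat P$ passes, then (6) and (18) give

$$\langle\theta,z\rangle\ge c\,\frac{k^{3/4}}n,\qquad\|z\|\le C(\sqrt\beta+\delta)\frac{\sqrt k}n.$$

By (17), this implies $\|t\|+|\xi|\ge ck^{1/4}/(\sqrt\beta+\delta)$. But (16) and (17) give $\mathbb E(\|t\|+|\xi|)^2\le C\sqrt k$. Markov's inequality yields

$$\Pr(\hat P\text{ passes})\le C\beta+o(1).\tag{19}$$

For small $\beta$, the scheme fails with probability at least $1/2$. Summing over the six functions gives $\Delta_{m_1}(\hat P)\ge\beta'/12$ for all large $n$. As $\tau$ is arbitrary, validity requires $m=o(m_*)$.

Finally, suppose that $m/m_*\to\infty$, and take $\tau=1$. Split $m$ points into $\lfloor m/m_1\rfloor$ groups of size $m_1$. Let $A_\theta$ be the event that, for each $j$, the average of $\phi_j$ over the groups is within $\beta'/2$ of $P_\theta^{m_1}\phi_j$. By Chebyshev's inequality, $P_\theta^m(A_\theta)\to1$, and $Q^m(A_\theta)\to0$ for all $Q$ that fail, uniformly in $\theta$ and $Q$. So (19) gives $\liminf\Delta_m(\hat P)\ge1-C\beta$. Let $\beta\downarrow0$. ∎

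### B.4 Proof of Theorem 4

By (15), and because $k_m$ is an increasing power of $m$,

$$\eta(k_m)^2=\frac n{mk_m}\le\frac{m_0}m\le n^{-\varepsilon}.\tag{20}$$

**Part (ii).** Take $k=\min\{\sqrt{\omega_n}\,k_m,\ k_{m_*}\}$. Then $k/k_m\to\infty$. Since $\eta$ decreases in $k$, Assumption 3 follows from (20), and (4) follows from (15). Theorem 2 gives validity. It also gives $\mathrm{Copy}_b(\hat P_k,f)\le Ck/n\le\omega_n\rho_m$ with probability tending to one, uniformly in $f$.

**Part (i).** Use the family of Appendix B.3. Let $k$ be the largest $d$th power not exceeding $k_m$, and take $\delta=\eta(k)/2$ and $\alpha=c_\psi/(64b)$. Then $k\asymp k_m\to\infty$. By (20), $\delta\to0$, $mk\delta^2\asymp n$ and $mkp\to\infty$. It follows that

$$kp\delta\asymp\sqrt{\frac{kp}m},\qquad\frac{\sqrt k\,p}m+\frac1{m^2}=o\Big(\frac{kp}m\Big).$$

A valid scheme passes with probability tending to one for each fixed $\beta$. So (6) and (18) give

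$$\langle\theta,z\rangle=c_\psi kp\delta\,(1+o_p(1)),\qquad\|z\|=o_p(kp\delta).$$

By (17), $\langle t,z\rangle\ge c_\psi kp\delta/2$ with probability tending to one. Since $|z_j|\le\hat P(I_j)$, (16) then gives

$$\sum_jn_j\hat P(I_j)\ge c_\psi kp/4.\tag{21}$$

With probability tending to one, we also have $\sum_jn_j\le2nkp$ and $\max_jn_j\le\log n$. The first holds because $nkp\to\infty$, and the second because $\Pr(n_j\ge l)\le1/l!$.

Call $I_j$ *heavy* if $n_j\ge1$ and $\hat P(I_j)\ge4b\alpha/n$. The other cubes contribute at most $8b\alpha kp=c_\psi kp/8$ to (21). Therefore

$$\sum_{j\text{ heavy}}\hat P(I_j)\ge\frac{c_\psi kp}{8\log n}.$$

For each heavy cube, choose an observation in it, and let $B_j$ be the closed ball of radius $h/2$ around that observation. This ball contains $I_j$. It lies in the positive orthant, where $f_\theta\le2\lambda$, so $P_\theta(B_j)\le2\alpha/n\le1/(bn)$. The union $U$ of these balls is thus allowed in the definition of $\mathrm{Copy}_b$, and

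$$\hat P(U)-bP_\theta(U)\ge\sum_{j\text{ heavy}}\Big\{\hat P(I_j)-\frac{2b\alpha}n\Big\}\ge\frac{c_\psi kp}{16\log n}\ge\frac{c\rho_m}{\log n}.$$

This holds with probability tending to one on average over $\theta$. Choosing for each $n$ a value of $\theta$ that attains at least the average gives the sequence $f_n$. ∎
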